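# Limits of Resilient Interval Observers for Systems with Periodic Nonlinearities under Unbounded and Bounded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient interval observers describe nonlinearities by Jacobian bounds and affine outer-approximations. This paper asks how much an estimator can gain by using the exact model instead. We consider linear plants with periodic nonlinearities, under an arithmetic condition that a single attack channel can satisfy. For unbounded attacks, slope bounds give exactly the optimal small-noise interval widths, and affine outer-approximation gives exactly the optimal widths in the high-frequency limit. We then consider random sinusoidal plants whose sensors measure the $p$ attacked states, which are bounded by $R$. If $p\log R$ exceeds the state dimension by a logarithmic factor, then with high probability the stability threshold is obtained, up to a factor $1\pm\varepsilon$, by replacing the box of slopes with an entropy ball of radius $p\log R$. For a dense network, this yields an explicit curve relating attack size to tolerable coupling.

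## I. Introduction

Khajenejad, Jin, Dinh and Yong [1] compute guaranteed intervals for the states and attack signals of nonlinear discrete-time systems. Their attacks may be arbitrarily large, and their gain design sees the nonlinearities through Jacobian bounds and a parallel affine outer-approximation. Both descriptions look wasteful, because they let every nonlinear term take its worst value independently at every step, while the attacker may have only one input. We determine, for plants with periodic nonlinearities, how much is actually lost.

*Literature review.* The design in [1] has been extended to sensor networks [2] and partially unknown dynamics [3]. Subdivision can tighten guaranteed state bounds [4]. These works give achievable bounds, whereas we seek limits that apply to all estimators.

Converse results for slope-restricted systems often construct a destabilizing nonlinearity [5], [6], so they concern the worst member of a class. The closest idea known to us is the analysis of incremental stability through time-varying linearizations [7]. It is exact for a given plant when the inputs can place each nonlinearity at any operating point. Direct placement needs one input per nonlinearity. We show that, modulo the period, one input in total can suffice.

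We use the standard description of worst-case estimation error by indistinguishable pairs [8]. For bounded attacks, we borrow the idea that random convex hulls are described by large-deviation level sets from Dyer, Füredi and McDiarmid [9]; see also [10].

*Contributions.* First, under an arithmetic condition (Assumption 1), we prove that slope bounds and affine outer-approximation are each asymptotically lossless for a fixed, exactly known plant (Theorem 1). This covers nonlinear sensors, sensor and actuator attacks, and any fixed estimation delay.

Second, for a random sinusoidal model and sufficiently large attack bounds, we find the sharp improvement that a bound on the attack permits (Theorem 2). In a dense network with $\nu$ hidden states, the programs of [1] need coupling below $1/3$. The true threshold is $1$ for unbounded attacks, and it can be of order $\sqrt{\nu/\log\nu}$ for bounded ones.

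## II. Preliminaries

*Notation.* Vector inequalities, absolute values, sines and cosines act entrywise. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The symbols $C_0,C_1,C_2$ denote absolute constants. The joint spectral radius of a compact matrix set $\mathcal J$ is
$$\hat\rho(\mathcal J)=\inf_{k\ge1}\max_{J_i\in\mathcal J}\|J_k\cdots J_1\|^{1/k}.$$

**Proposition 1** (Kronecker [11]). *Let $\mathcal L\subset\mathbb R^M$ be a subspace, and let $\mathcal V$ be the orthogonal complement of $\mathbb Z^M\cap\mathcal L^\perp$. Then $\mathcal V$ lies in the closure of $\mathcal L+2\pi\mathbb Z^M$.*

**Proposition 2** (Rota–Strang [12]). *If $\hat\rho(\mathcal J)<1$, there are a norm $\|\cdot\|_*$ and $\gamma<1$ with $\|Jz\|_*\le\gamma\|z\|_*$ for all $J\in\mathcal J$ and all $z$.*

**Proposition 3** (Sign patterns [13]). *Any $S$ real polynomials of degree at most two in $k$ variables take at most $(C_0S)^k$ sign patterns in $\{-,0,+\}^S$.*

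## III. Problem Formulation

***System Assumptions.*** Consider
$$
\begin{aligned}
x_{k+1}&=Ax_k+B\psi(Kx_k)+Ww_k+Gd_k,\\
y_k&=Cx_k+D\psi(Kx_k)+Vv_k+Hd_k,
\end{aligned}\tag{1}
$$
with $x_k\in\mathbb R^n$, $d_k\in\mathbb R^p$, $K\in\mathbb R^{m\times n}$ and invertible $W,V$. The noises satisfy $|w_k|\le\delta^w/2$ and $|v_k|\le\delta^v/2$, where $\delta=(\delta^w,\delta^v)>0$. The initial state lies in a known interval with width vector $e_0$.

Here $\psi(\theta)=(\psi_j(\theta_j))_{j=1}^m$, and each $\psi_j$ is nonconstant, $C^1$ and $2\pi$-periodic. Let $[\underline\sigma_j,\overline\sigma_j]$ be the range of $\psi_j'$, which contains $0$ in its interior. Put $\delta^\psi_j=\max\psi_j-\min\psi_j$.

***Attack Signal Assumptions.*** The attack is an arbitrary sequence, except in Section IV-B. Its entry points satisfy the following condition.

**Assumption 1.** No nonzero vector $q(\zeta)$ of polynomials with integer coefficients satisfies $q(\zeta)^\top K(\zeta I-A)^{-1}G\equiv0$.

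With real coefficients, this would be right invertibility and would force $p\ge m$. With integer coefficients, it often holds for $p=1$:

- It holds if the rows of $KG$ are rationally independent, as the leading coefficient of $q$ shows. Hence it holds for almost every $G$ if the rows of $K$ are rationally independent. The latter condition is also necessary.
- If no row of $K(\zeta I-A)^{-1}G$ vanishes, it holds after almost every rescaling of the rows of $K$. Indeed, each $q$ excludes only a proper subspace of scalings.

**Definition 1** (Framers, stability and floors). A *framer* is any rule that uses the exact model, $\delta$, the initial interval and $y_0,\dots,y_k$ to return an interval containing $x_k$ along every admissible trajectory. Let $e_k^x$ be its width vector. The framer is *input-to-state stable (ISS)* if
$$\|e^x_k\|\le\beta(\|e_0\|,k)+\alpha(\|\delta\|)$$
for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ independent of $\delta$ and the initial interval.

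A plant has *floor* $e_\star>0$ if every framer, for every $\delta>0$ and every initial interval, has $\limsup_k\sup\|e_k^x\|\ge e_\star$. The inner supremum is over admissible trajectories. A floor rules out ISS.

**Definition 2** (Optimal width). Fix a known $x_0$, a delay $\tau\ge0$, and one coordinate of $(x_{k-\tau},d_{k-\tau})$, called the *target*. The least worst-case width of a guaranteed interval for the target is the supremum of its difference over pairs of trajectories with equal $y_0,\dots,y_k$. It is attained by the interval hull of the consistent values. Let $E(\delta)$ be its upper limit as $k\to\infty$.

***Difference Models.*** The difference of two trajectories with equal outputs up to time $N$ satisfies
$$
\begin{aligned}
z_{k+1}&=Az_k+Bu_k+W\tilde w_k+G\tilde d_k,&&0\le k<N,\\
0&=Cz_k+Du_k+V\tilde v_k+H\tilde d_k,&&0\le k\le N,
\end{aligned}\tag{2}
$$
with $|(\tilde w_k,\tilde v_k)|\le\delta$, where $u_k$ is the increment of $\psi$. Jacobian bounds, scaled by $\lambda\in(0,1]$, and affine outer-approximation replace this increment by, respectively,
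$$
(\mathrm J_\lambda):\ u_k=\operatorname{diag}(\sigma_k)Kz_k,\ \ \lambda\underline\sigma\le\sigma_k\le\lambda\overline\sigma,
\qquad\quad
(\mathrm A):\ |u_k|\le\delta^\psi .
$$
Model $(\mathrm J_1)$ is at least as tight as entrywise Jacobian bounds.

Let $S_{\rm J}(\delta)$ and $S_{\rm A}(\delta)$ be the suprema of the target coordinate of $(z_{N-\tau},\tilde d_{N-\tau})$ under $(\mathrm J_1)$ and $(\mathrm A)$, over all $N$ and all solutions with $z_0=0$. Call $(\mathrm J_\lambda)$ *bounded* if its states $z_k$ from $z_0=0$ are uniformly bounded. By homogeneity, this property does not depend on $\delta$.

**Problem 1.** Determine how far the best framer improves on these models, without and with a bound on the attack.

## IV. Limits of Resilient Interval Observers

### A. Unbounded Attacks

We first show that the attack steers all $m$ phases over any time window. We then use this to construct indistinguishable trajectories.

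**Lemma 1.** *Suppose Assumption 1 holds. Fix $x_0$, the noises, $k_0\ge n$ and $N\ge0$. As the attack varies, the vectors $(Kx_{k_0},\dots,Kx_{k_0+N})$ are dense modulo $2\pi$.*

*Proof.* Put $Y_i=KA^{i-1}G$ for $i\ge1$, and $Y_i=0$ otherwise. For $0\le k\le k_0+N$, the phases $\theta_k=Kx_k$ obey
$$
\theta_k=\ell_k+\theta_k^0+\sum_{j<k}KA^{k-1-j}B\psi(\theta_j),\qquad \ell_k=\sum_{j<k}Y_{k-j}d_j,
$$
where $\theta_k^0$ does not depend on the attack. For an arbitrary stacked vector $\ell$, this recursion gives $\theta=\ell+g(\ell)$, with $g$ continuous, bounded and $2\pi$-periodic in each variable.

Let $\mathcal L$ be the subspace of vectors $\ell$ produced by attacks, and let $\mathcal V\supset\mathcal L$ be as in Proposition 1. Let $P$ project onto the last $N+1$ blocks. We claim that $P\mathcal V=\mathbb R^{m(N+1)}$.

Otherwise, since $P\mathcal V$ has a rational basis, a nonzero integer vector $(q_0,\dots,q_N)$ annihilates it. Comparing coefficients of the $d_j$ gives
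$$\sum_{i=0}^Nq_i^\top Y_{s+i}=0\qquad\text{for all integers }s\le k_0.$$
For $s\ge1$, the left side equals $(\sum_iq_i^\top KA^i)A^{s-1}G$. Since $k_0\ge n$, the Cayley–Hamilton theorem extends the identity to all $s$. These sums are the Laurent coefficients of $(\sum_iq_i\zeta^i)^\top K(\zeta I-A)^{-1}G$, which contradicts Assumption 1.

Choose a linear map $Q$ into $\mathcal V$ with $PQ=I$. Given desired phases $\theta^\star$, Brouwer's theorem provides a fixed point $\chi$ of the bounded map $\chi\mapsto\theta^\star-Pg(Q\chi)$. Then $\ell=Q\chi$ satisfies $P(\ell+g(\ell))=\theta^\star$. By Proposition 1, elements of $\mathcal L$ approximate $\ell$ modulo $2\pi$. Continuity and periodicity of $g$ finish the proof. ∎

**Lemma 2.** *Suppose Assumption 1 holds. Take a solution of (2) with $z_0=0$, strict noise inequalities, and*
$$u_k=\psi(\theta_k+Kz_k)-\psi(\theta_k)\quad\text{for some }\theta_k\in\mathbb R^m.\tag{3}$$
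*For every $x_0$ and $k_0\ge n$, there are two admissible trajectories from $x_0$ with equal outputs up to time $k_0+N$, whose states and attacks at time $k_0+k$ differ by $z_k$ and $\tilde d_k$.*

*Proof.* Give the first trajectory zero noise before $k_0$, and noise $-(\tilde w_k,\tilde v_k)/2$ at time $k_0+k$. By Lemma 1, its attack can make all the residuals
$$r_k=\psi(Kx_{k_0+k}+Kz_k)-\psi(Kx_{k_0+k})-u_k$$
arbitrarily small. Let the second trajectory agree with the first before $k_0$. At time $k_0+k$, give it the attack $d_{k_0+k}+\tilde d_k$ and the noises
$$\tilde w_k/2-W^{-1}Br_k,\qquad \tilde v_k/2-V^{-1}Dr_k .$$
These noises are admissible for small residuals. By (2) and induction, the states differ by $z_k$ and the outputs agree. ∎

**Theorem 1** (Both relaxations are asymptotically lossless). *Suppose Assumption 1 holds. The following statements hold for every target and delay, with infinite values allowed.*

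*(i) $E(\delta)\le S_{\rm J}(\delta)$ and $\lim_{s\downarrow0}E(s\delta)/s=S_{\rm J}(\delta)$.*

*(ii) Let $E_\Omega$ be the optimal width when $K$ is replaced by $\Omega K$, for a scalar $\Omega>0$. Then $E_\Omega(\delta)\le S_{\rm A}(\delta)$ and $\lim_{\Omega\to\infty}E_\Omega(\delta)=S_{\rm A}(\delta)$.*

*(iii) If $(\mathrm J_1)$ is bounded, an ISS framer exists. If $(\mathrm J_\lambda)$ is unbounded for some $\lambda<1$, the plant has a floor.*

*Proof.* The upper bounds hold because true increments satisfy both models. For the lower bounds, we may restrict to solutions with strict noise inequalities, by scaling. Since $W$ and $V$ are invertible, (2) determines the noises linearly from $(z,u,\tilde d)$.

**(i)** Take a solution of $(\mathrm J_1)$, and choose $\theta_k$ with $\psi_j'(\theta_{k,j})=\sigma_{k,j}$. Then
$$\psi(\theta_k+sKz_k)-\psi(\theta_k)=su_k+o(s).$$
These increments, together with $sz_k$ and $s\tilde d_k$, solve (2) with noises $s(\tilde w_k,\tilde v_k)+o(s)$. For small $s$, Lemma 2 applies with noise widths $s\delta$ and every $k_0\ge n$. Thus $E(s\delta)/s$ is at least the target value of the chosen solution. Take the supremum over solutions.

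**(ii)** Take a solution of $(\mathrm A)$. By prepending a zero step, assume $u_0=0$. Choose $\theta_k,\theta_k'$ with $u_k=\psi(\theta_k')-\psi(\theta_k)$.

Fix $\varepsilon>0$. The rows of $K$ are rationally independent. By Proposition 1 and compactness, some finite set $\mathcal F\subset\mathbb R^n$ has an image $K\mathcal F$ that is $\varepsilon$-dense modulo $2\pi$. For each $\Omega$ and $k\ge1$, choose $f_k\in\mathcal F$ such that $\theta_k+\Omega Kz_k+Kf_k$ is within $\varepsilon$ of $\theta_k'$ modulo $2\pi$.

Replace $z_k$ by $z_k+f_k/\Omega$, and redefine $u_k$ by (3) with $\Omega K$ in place of $K$. The noises change by $O(\varepsilon)+O_\varepsilon(1/\Omega)$, and the target changes by $O_\varepsilon(1/\Omega)$. Assumption 1 is invariant under $K\mapsto\Omega K$. Hence, for small $\varepsilon$, Lemma 2 applies for all large $\Omega$, and the limit follows.

**(iii)** Suppose $(\mathrm J_1)$ is bounded. By homogeneity, solutions from zero satisfy $\max_k\|z_k\|\le c\max_k\|(\tilde w_k,\tilde v_k)\|$, whatever the size of the noises. A nonzero $z_0$ is handled by prepending a step with process noise $W^{-1}z_0$.

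For $0<\gamma<1$, the sequence $\hat z_k=\gamma^{-k}z_k$ solves $(\mathrm J_1)$ with noises $\gamma^{-k}\tilde w_k+(1-\gamma)W^{-1}\hat z_{k+1}$ and $\gamma^{-k}\tilde v_k$. Therefore, with $c'$ independent of $\gamma$ and $N$,
$$
\max_{k\le N}\|\hat z_k\|\le c'\Big(\|z_0\|+\gamma^{-N}\|\delta\|+(1-\gamma)\max_{k\le N}\|\hat z_k\|\Big).
$$
Choosing $c'(1-\gamma)\le1/2$ gives $\|z_N\|\le2c'(\gamma^N\|z_0\|+\|\delta\|)$. So the interval hull of the consistent states is an ISS framer.

Now suppose $(\mathrm J_\lambda)$ is unbounded, with $\lambda<1$. For small increments, the difference quotients of $\psi_j$ come arbitrarily close to $\underline\sigma_j$ and $\overline\sigma_j$. As the base point varies, they therefore cover $\lambda[\underline\sigma_j,\overline\sigma_j]$. Hence there is $e_\star>0$ such that $(\mathrm J_\lambda)$ implies (3) whenever $\|z_k\|\le e_\star$.

Given $\delta>0$, take a solution from zero whose largest norm exceeds $e_\star$. Stop it at that maximum, and scale it so that $\|z_N\|=e_\star$. Its noise inequalities are now strict. Lemma 2 yields indistinguishable states at distance $e_\star$ at every sufficiently late time. ∎

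Theorem 1 concerns the information retained by the two relaxations. A particular recursion built on them may lose more, as Section V illustrates.

### B. Bounded Attacks

Lemma 1 may require very large attacks. To quantify this, we study the following case of (1), in which the sensors measure the attacked states $a_k\in\mathbb R^p$, the states $\xi_k\in\mathbb R^\nu$ are hidden, and $n=\nu+p$:
$$
\begin{gathered}
\xi_{k+1}=F(\xi_k,a_k)+w^\xi_k,\qquad a_{k+1}=d_k+w^a_k,\qquad y_k=a_k+v_k,\\
F(\xi,a)=A_0\xi+\sum_{j=1}^mB_j\sin(c_j^\top\xi+\omega_j^\top a+\phi_j).
\end{gathered}\tag{4}
$$
Write $\delta^w=(\delta^\xi,\delta^a)$.

**Assumption 2.** The matrix $A_0$ and vectors $B_j,c_j$ are arbitrary, subject to $\|A_0\|<1$ and $\|c_j\|\le1$. The pairs $(\omega_j,\phi_j)$ are independent and uniform on $[0,1]^p\times[0,2\pi)$. They are drawn once and known to everyone. Admissible trajectories stay in $\mathbb B\times[-R,R]^p$, where $\mathbb B$ is the centered ball of radius
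$$r=\frac{1+\sum_j\|B_j\|}{1-\|A_0\|}.$$
The initial interval meets this set.

Note that $\|F\|\le r-1$ on $\mathbb B$, and that $R$ bounds the attack up to noise. For a uniform angle $\theta$, let
$$\Lambda(s)=\log\mathbb E\,e^{s\cos\theta}=\log I_0(s),\qquad \Lambda^*(t)=\sup_s\,(st-\Lambda(s)),$$
where $I_0$ is the modified Bessel function. The derivative $\mu=\Lambda'$ is an increasing bijection onto $(-1,1)$. The function $\Lambda^*$ is even and convex, and it increases from $0$ to $\infty$ on $[0,1)$.

Define the *entropy ball* and its matrix family by
$$
\mathcal T_b=\Big\{t\in\mathbb R^m:\sum_j\Lambda^*(t_j)\le b\Big\},\qquad
\mathcal J_b(\lambda)=\Big\{A_0+\lambda\sum_jt_jB_jc_j^\top:t\in\mathcal T_b\Big\}.
$$
As $b\to\infty$, $\mathcal T_b$ fills the slope box $(-1,1)^m$. Its support function $h_b(\alpha)=\max_{t\in\mathcal T_b}\alpha^\top t$ is a norm that is nondecreasing in each $|\alpha_j|$. Moreover,
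$$
h_{\lambda b}\le\lambda h_b\ \ (\lambda\ge1),\qquad \tfrac12\|\alpha\|_\infty\le h_b(\alpha)\le\|\alpha\|_1\ \ (b\ge2).\tag{5}
$$
The first inequality follows from convexity. The lower bound follows from $\mathbb P(\cos\theta\ge\frac12)=\frac13$, which gives $\Lambda^*(\frac12)\le\log3$.

**Lemma 3.** *We have $s^2\Lambda''(s)\le2\Lambda^*(\mu(s))$, and $t\mapsto\Lambda^*(\sqrt t)$ is convex on $[0,1)$.*

*Proof.* We use the classical concavity of $\mu$ on $[0,\infty)$, which can be checked as follows. Bessel's equation gives $\mu'=1-\mu/s-\mu^2$. Differentiating twice shows that $\mu'''=-4\mu\mu'/s-2(\mu')^2<0$ at any positive zero of $\mu''$. Since $\mu=s/2-s^3/16+\cdots$, the function $\mu''$ starts negative and can have no first zero.

Consequently, $\Lambda^*(\mu(s))=\int_0^st\mu'(t)\,dt\ge s^2\mu'(s)/2$. Also, $(\Lambda^*)'(t)/t=\mu^{-1}(t)/t$ is nondecreasing for $t>0$, which gives the convexity. ∎

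**Lemma 4.** *If $\theta$ is uniform on $[0,2\pi)^m$, $\alpha\in\mathbb R^m$ and $b>4$, then*
$$
\mathbb P\big(\alpha^\top\cos\theta>h_b(\alpha)\big)\le e^{-b},\qquad
\mathbb P\big(\alpha^\top\cos\theta\ge h_{b-2\sqrt b}(\alpha)\big)\ge\tfrac12e^{-b-2\sqrt b}.
$$

*Proof.* We use Cramér's change of measure, and may assume $\alpha\ne0$. Choose $s>0$ so that $t_j=\mu(s\alpha_j)$ satisfies $\sum_j\Lambda^*(t_j)=b$. Put
$$Z=s\alpha^\top\cos\theta-\sum_j\Lambda(s\alpha_j)=b+s\alpha^\top(\cos\theta-t).$$
Since $\mathbb Ee^Z=1$ and $\alpha^\top t\le h_b(\alpha)$, Markov's inequality gives the first bound.

Under the law with density $e^Z$, the variable $Z$ has mean $b$ and variance $\sum_j(s\alpha_j)^2\Lambda''(s\alpha_j)\le2b$. So the event $|Z-b|\le2\sqrt b$ has probability at least $1/2$ under that law, and at least $\frac12e^{-b-2\sqrt b}$ under the original one. On this event, every $t'\in\mathcal T_{b-2\sqrt b}$ satisfies
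$$s\alpha^\top t'-\sum_j\Lambda(s\alpha_j)\le\sum_j\Lambda^*(t_j')\le Z.$$
Thus $\alpha^\top t'\le\alpha^\top\cos\theta$. ∎

From now on, fix $\varepsilon\in(0,1)$ and suppose, for a sufficiently large $C_1$, that
$$
b:=p\log R\ \ge\ C_1\Big(\varepsilon^{-2}+\varepsilon^{-1}n\log\frac{mnr}{\varepsilon}\Big).\tag{6}
$$
The next lemma identifies the increments available to the attacker, simultaneously for all pairs of states.

**Lemma 5.** *Under Assumption 2 and (6), the following holds with probability at least $1-e^{-\varepsilon b/24}$. For all $\xi,\xi'\in\mathbb B$, put $z=\xi'-\xi$ and $\Delta=\{F(\xi',a)-F(\xi,a):a\in[-R,R]^p\}$. Then*
$$\Delta\subset\mathcal J_b(1+\varepsilon)z,\tag{7}$$
$$\mathcal J_b(1-\varepsilon)z\subset\operatorname{conv}\Delta\quad\text{if }\|z\|\le\sqrt\varepsilon.\tag{8}$$

*Proof.* For $\alpha\in\mathbb R^m$, define
$$
X(\alpha,\xi,\xi',a)=\sum_j\alpha_j\int_0^1\cos\big(c_j^\top(\xi+sz)+\omega_j^\top a+\phi_j\big)\,ds=\tilde\alpha^\top\cos\theta(a),
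$$
where, with $\operatorname{sinc}t=(\sin t)/t$,
$$\tilde\alpha_j=\alpha_j\operatorname{sinc}(c_j^\top z/2),\qquad \theta_j(a)=c_j^\top(\xi+\xi')/2+\omega_j^\top a+\phi_j.$$
For $q\in\mathbb R^\nu$ and $\alpha_j=(q^\top B_j)(c_j^\top z)$, we have $q^\top(F(\xi',a)-F(\xi,a)-A_0z)=X$.

Let $\mathcal A$ consist of all vectors $\alpha$ of this form, with arbitrary $q,z\in\mathbb R^\nu$, that have $\|\alpha\|_\infty=1$. By comparison of support functions, it suffices to prove for all $\alpha\in\mathcal A$ that
$$
\max_aX\le(1+\varepsilon)h_b(\alpha),\qquad\text{and}\qquad \max_aX\ge(1-\varepsilon)h_b(\alpha)\ \text{ if }\|\xi'-\xi\|\le\sqrt\varepsilon .
$$

*Nets.* Put $\eta=\varepsilon/12$ and $M=\lceil m/\eta\rceil$. Consider the quadratics $M\alpha_i-k\alpha_j$ in $(q,z)$, for all $i,j$ and all integers $|k|\le M$. Two elements of $\mathcal A$ with the same sign pattern share a coordinate equal to $1$, or one equal to $-1$. Comparison with that coordinate shows that they differ by at most $1/M$ in each entry. By Proposition 3, $\mathcal A$ has a $1/M$-net in the maximum norm of size at most $(3C_0m^2M)^{2\nu}$.

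Also take $1/M$-nets of $\mathbb B^2$ and of its subset $\|\xi'-\xi\|\le\sqrt\varepsilon$, using the larger of the two Euclidean distances. Each needs at most $(3rM)^{2\nu}$ points. Finally, $[-R,R]^p$ has a $1/M$-net in the $1$-norm of size at most $e^b(2pM)^p$.

Apart from the factor $e^b$, the product of these sizes is at most $e^L$, where $L=C_2n\log(mnr/\varepsilon)$. Moving any one of $\alpha$, $(\xi,\xi')$ and $a$ to its net changes $X$ by at most $\eta$. Moving $\alpha$ changes $h_b(\alpha)$ by at most $\eta$.

*Upper bound.* For fixed arguments, $\theta(a)$ is uniform modulo $2\pi$. Apply Lemma 4 at level $(1+\eta)b$, and use (5). Outside an event of probability $e^{L-\eta b}$, we get $X\le(1+\eta)h_b(\alpha)$ at all net points. Since $h_b\ge1/2$ on $\mathcal A$, every point then satisfies
$$X\le(1+\eta)(h_b(\alpha)+\eta)+3\eta\le(1+11\eta)h_b(\alpha).$$

*Lower bound.* Fix net points $\alpha$ and $(\xi,\xi')$ with $\|z\|\le\sqrt\varepsilon$. Then $|\tilde\alpha_j|\ge(1-\eta)|\alpha_j|$. The cube contains at least $e^{b-2p}$ points $a\in2\pi\mathbb Z^p$.

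The corresponding vectors $\theta(a)$ are pairwise independent modulo $2\pi$. Indeed, for $a\ne a'$, the vector $\theta(a)-\theta(a')$ is uniform and depends only on the frequencies, whereas $\theta(a')$ is uniform given the frequencies.

By (6), $2\sqrt b\le\eta b/4$. Lemma 4 at level $(1-\eta)b$ shows that each lattice point satisfies
$$X\ge h_{(1-2\eta)b}(\tilde\alpha)\ge(1-3\eta)h_b(\alpha)$$
with probability at least $\frac12e^{-b+3\eta b/4}$. By Chebyshev's inequality, all lattice points fail with probability at most $2e^{2p-3\eta b/4}$. If this happens at no net point, then for every $\alpha\in\mathcal A$ and every pair with $\|z\|\le\sqrt\varepsilon$,
$$\max_aX\ge(1-3\eta)(h_b(\alpha)-\eta)-2\eta\ge(1-9\eta)h_b(\alpha).$$
The total failure probability is at most $3e^{L+2p-3\eta b/4}$, which is at most $e^{-\eta b/2}$ by (6). ∎

**Theorem 2** (Sharp threshold for bounded attacks). *Consider (4) under Assumption 2 and (6), with $b=p\log R$. With probability at least $1-e^{-\varepsilon b/24}$ over the plant, both of the following hold.*

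*(i) If $\hat\rho(\mathcal J_b(1+\varepsilon))<1$, the recursion (9) below is an ISS framer.*

*(ii) If $\hat\rho(\mathcal J_b(1-\varepsilon))\ge1$, the plant has floor $\sqrt\varepsilon$, so no framer is ISS.*

*Proof.* Work on the event of Lemma 5.

**(i)** Take $\gamma$ and $\|\cdot\|_*$ from Proposition 2, scaled so that $\|\cdot\|_*\ge\|\cdot\|_\infty$. By (7), each $F(\cdot,a)$ is a $\gamma$-contraction of $\mathbb B$. Let $\hat a_k$ be the projection of $y_k$ onto the cube, and set
$$
\hat\xi_{k+1}=F(\hat\xi_k,\hat a_k),\qquad \varrho_{k+1}=\gamma\varrho_k+c\|\delta\|,\qquad
[\underline\xi_k,\overline\xi_k]=\hat\xi_k\pm\varrho_k\mathbf 1.\tag{9}
$$
Choose $\hat\xi_0\in\mathbb B$ in the initial interval for $\xi$, and let $\varrho_0$ be the $\|\cdot\|_*$-diameter of that interval. Since $F$ is Lipschitz in $a$, we can choose $c$ so that
$$\|F(\xi_k,a_k)-F(\xi_k,\hat a_k)+w_k^\xi\|_*\le c\|\delta\|.$$
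Induction gives $\|\xi_k-\hat\xi_k\|_*\le\varrho_k\le\gamma^k\varrho_0+c\|\delta\|/(1-\gamma)$. The intervals $y_k\pm\delta^v/2$ and $y_k\pm(\delta^v+\delta^a)/2$ contain $a_k$ and $d_{k-1}$, respectively.

**(ii)** Let $U_i(z)=\max\|J_i\cdots J_1z\|$, with factors in $\mathcal J_b(1-\varepsilon)$ and $U_0(z)=\|z\|$. These functions are convex and homogeneous, and $U_{i+1}(z)=\max_JU_i(Jz)$.

Given $\delta$, choose $s>0$ with $2rs\le\min(1,\min_i\delta_i^\xi/2)$. Choose $N$ with $s(1+s)^N>\sqrt\varepsilon$. Since $\hat\rho\ge1$, some unit vector $\hat z$ has $U_N(\hat z)\ge1$.

We construct two trajectories with a common initial state, common attacks and $v=w^a=0$, so that their outputs agree. The first is noise-free. Fix any $k_0\ge1$. The second receives its first noise, $w^\xi=s\hat z$, at time $k_0-1$. Their difference $z_k=\xi_k'-\xi_k$ therefore has $z_{k_0}=s\hat z$.

Suppose $\|z_k\|\le\sqrt\varepsilon$ at a time $k=k_0+i$ with $i<N$. By (8) and convexity, some $a_k\in[-R,R]^p$ gives an increment $g_k=F(\xi_k',a_k)-F(\xi_k,a_k)$ with
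$$U_{N-i-1}(g_k)\ge U_{N-i}(z_k).$$
The attack $d_{k-1}=a_k$ produces this value without affecting $\xi_k$ or $\xi_k'$. Give the second trajectory the noise $w_k^\xi=sg_k$, so that $z_{k+1}=(1+s)g_k$. By the choice of $s$, all noises are admissible and both trajectories stay in $\mathbb B$.

If this continues for $N$ steps, then $\|z_{k_0+N}\|\ge s(1+s)^N>\sqrt\varepsilon$. So in every case $\|z_k\|>\sqrt\varepsilon$ at some time $k\ge k_0$. Since $k_0$ and $\delta$ are arbitrary, the plant has floor $\sqrt\varepsilon$. ∎

## V. Illustrative Example

Consider (4) with the dense coupling
$$F_i(\xi,a)=\frac\kappa\nu\sum_{j=1}^\nu\sin(\xi_j+\omega_{ij}^\top a+\phi_{ij}),\qquad i=1,\dots,\nu,$$
where $\kappa>0$. Each $\partial F_i/\partial\xi_j$ ranges over $[-\kappa/\nu,\kappa/\nu]$.

The design of [1] applies, since the output is linear and $CG=I$. It splits each slope interval at an endpoint, so its linear part contributes $\kappa/\nu$ and its remainder at least $2\kappa/\nu$. Output injection does not alter the $\xi$-block of its comparison matrix. Its programs therefore require $\kappa<1/3$.

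***Unbounded attacks.*** Let $p=1$, let the $\omega_{ij}>0$ be rationally independent, and let the $\phi_{ij}$ be arbitrary. Then Assumption 1 holds. The intervals $\hat\xi_k\pm e_k/2$ contain $\xi_k$ when
$$
\hat\xi_{k+1}=F(\hat\xi_k,y_k),\qquad e_{k+1}=\frac\kappa\nu\mathbf 1\mathbf 1^\top e_k+\delta^\xi+g\,\delta^v,\qquad g_i=\frac\kappa\nu\sum_j\omega_{ij}.
$$
In $(\mathrm J_1)$, take all slopes equal to $1$, $\tilde w^\xi=\delta^\xi$, and a difference $\delta^v$ in $a_k$ for $k\ge1$. The $\xi$-difference then obeys the same recursion as $e_k$.

For $\kappa<1$, this observer is ISS. By Theorem 1(i), its steady-state widths for $\xi$ are asymptotically optimal among all framers as the noise is scaled to zero. For $\kappa>1$, model $(\mathrm J_{1/\kappa})$ is unbounded, so no framer is ISS. Thus the threshold is exactly $1$.

***Assumption 1 cannot be dropped.*** Take $\omega_{ij}=1$, let $\nu$ be a power of two, and choose $\phi_{ij}\in\{0,\pi\}$ so that $(\cos\phi_{ij})$ is a Hadamard matrix. Then $F(\cdot,a)$ has Lipschitz constant at most $\kappa/\sqrt\nu$. So (9), with $\hat a_k=y_k$, is ISS for all $\kappa<\sqrt\nu$, even under unbounded attacks. An arbitrarily small change of the frequencies lowers the threshold to $1$.

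***Bounded attacks.*** Now let Assumption 2 and (6) hold, and define $t\in(0,1)$ by $\Lambda^*(t)=b/\nu^2$. View $T\in\mathcal T_b$ as a $\nu\times\nu$ matrix. Lemma 3 and Jensen's inequality give $\Lambda^*(\|T\|_F/\nu)\le b/\nu^2$, so $\|T\|\le\nu t$. The matrix $t\mathbf 1\mathbf 1^\top\in\mathcal T_b$ has spectral radius $\nu t$. Hence $\hat\rho(\mathcal J_b(\lambda))=\lambda\kappa t$, and the critical coupling $\kappa_c=1/t$ solves
$$\Lambda^*(1/\kappa_c)=\frac{p\log R}{\nu^2}.$$
With the probability in Theorem 2, an ISS framer exists if $\kappa<\kappa_c/(1+\varepsilon)$, and none exists if $\kappa\ge\kappa_c/(1-\varepsilon)$. Rounded values are:

| $p\log R/\nu^2$ | 0.01 | 0.21 | 0.57 | 1.16 | 1.54 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_c$ | 10.0 | 2.24 | 1.43 | 1.12 | 1.05 | $\to1$ |

Since $\Lambda^*(t)\sim t^2$ near zero, $\kappa_c\sim\nu/\sqrt{p\log R}$ when $p\log R=o(\nu^2)$. For fixed $\varepsilon$ and $\kappa,p\le\nu$, condition (6) holds once $p\log R$ is a large constant times $\nu\log\nu$. At that point, $\kappa_c$ has order $\sqrt{\nu/\log\nu}$. With $p=\nu$ channels, this corresponds to an attack bound that is polynomial in $\nu$.

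## VI. Conclusion

For periodic nonlinearities satisfying Assumption 1, one unbounded attack channel makes slope bounds and affine outer-approximation asymptotically exact for a given plant. In the random model (4), a sufficiently large bound on the attack replaces the slope box by an entropy ball, with matching observer and impossibility results.

Three cases remain open. Assumption 1 excludes integer relations among the phases, such as those around a cycle of power lines. Theorem 1(iii) does not decide ISS on the boundary where $(\mathrm J_1)$ is unbounded but every smaller model is bounded. Theorem 2 does not cover additional sensors or attack bounds below (6).
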